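\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\inrt}{^{\mathcal{I}}}
\newcommand{\crs}{_{\times}}
\newcommand{\err}{_{\mathrm{err}}}
\newcommand{\kmin}{\underline{k}}
\newcommand{\kmax}{\overline{k}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle \bv{#1},\bv{#2}\rangle}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Critical Gain Decay Rate for the Bias-Free\\
Generalized Complementary Attitude Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A main attraction of the nonlinear complementary attitude filter
\cite{Maho08} is that it converges from almost every initial estimate.
Jensen \cite{Jens11} replaced its scalar gains by time-varying
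positive-definite matrices, which brings Kalman-type gains into the
same framework. His stability theorem requires the proportional gain
to have a bounded derivative and to lie between two positive
constants. The lower bound is a real restriction, because a Kalman
gain can decay like $1/t$ in a direction that receives no process
noise. For a scalar gain and an unbiased gyro the bound is
unnecessary. After a change of time, the closed-form solution of
Berkane and Tayebi \cite{Berk16} shows that any gain with a divergent
integral will do. One might expect the same of a matrix gain whose
smallest eigenvalue has a divergent integral. The Lyapunov function
then still decreases to a critical value, and the undesired equilibria
are still unstable.

The corresponding question in optimization is that of saddle
avoidance. Gradient methods avoid strict saddles from almost every
starting point when the step size is small and constant \cite{Lee19}.
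Panageas {\em et al.} \cite{Pana19} and Mu\c{s}at and Boumal
\cite{Musa26} extended this to vanishing scalar step sizes. Their
theorems require the linearized maps to share an invariant splitting,
which a time-varying matrix gain does not provide. Remark 2.7 of
\cite{Musa26} shows that avoidance can fail for general linear maps
without such a splitting. That linear mechanism cannot occur in the
attitude filter: for every gain, its linearization at a saddle
attracts only a proper subspace.

This note shows that the expectation above is false and determines how
far the bounds on the gain can be relaxed. The setting is the
noise-free, bias-free filter with a gain that is a prescribed function
of time. Let $h$ be the gap between the two largest eigenvalues of the
weighted measurement matrix, and suppose that $h>0$. Every bounded
gain whose smallest eigenvalue $\kmin(t)$ satisfies
\begin{equation*}
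\liminf_{t\to\infty}\; t\,\kmin(t) > \frac{1}{2h}
\end{equation*}
gives almost global asymptotic stability. On the other hand, there is
a bounded gain with bounded derivative and $t\,\kmin(t)\to 1/(2h)$
under which an open set of initial estimates converges to an error of
$180^\circ$, although that equilibrium is unstable. Both statements
come from a single threshold on the growth of the condition number of
the gain, which also covers unbounded gains. When $h=0$, divergence of
$\int\kmin$ is sufficient.

\section{Attitude Estimation}

The notation follows \cite{Jens11} and is summarized in the Appendix.
The attitude $C\in SO(3)$ satisfies $\dot C=C\bv{\omega}\crs$ with
continuous $\bv{\omega}$. The gyro measures $\bv{\omega}$ exactly. The
other sensors measure $\bv{v}_n=C^T\bv{v}_n\inrt$, where the
$\bv{v}_n\inrt$ are finitely many constant unit vectors, not all
parallel. Without its bias estimator, the generalized attitude filter
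is
\begin{equation}\label{eqn:filter}
\dot{\hat C}=\hat C\,(\bv{\omega}+K_P\,\bv{\omega}\err)\crs,\qquad
\bv{\omega}\err=\sum_n k_n\,\bv{v}_n\times\hat C^T\bv{v}_n\inrt,
\end{equation}
with constant weights $k_n>0$. Throughout, a {\em gain} is a
continuous, symmetric, positive-definite matrix function of $t\ge0$
that is the same for every initial estimate.

In the inertial frame, the error is $R=C\hat C^T$ and the gain is
$K=CK_PC^T$. Differentiation gives
\begin{equation}\label{eqn:err}
\dot R=\bv{w}\crs R,\qquad \bv{w}=-K(t)\,\bv{g}(R),\qquad
\bv{g}(R)=\sum_n k_n\,\bv{v}_n\inrt\times R\bv{v}_n\inrt .
\end{equation}
Alternatively, one may prescribe $K(t)$ and use
$K_P=\hat C^TK\hat C$, as in invariant filtering \cite{Bonn09}. The
error $R=\hat CC^T$ then satisfies (\ref{eqn:err}) whatever the motion
of the body. The results below concern (\ref{eqn:err}), so they apply
to both implementations.

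The identity is called {\em almost globally asymptotically stable} if
it is asymptotically stable and attracts all initial errors outside a
set of Haar measure zero. The domain of attraction stated in
\cite{Jens11} omits only the three undesired equilibria. It must be
read up to such a null set, since a saddle has a stable manifold even
when the gains are constant scalars.

\section{Error Dynamics}

Choose the inertial axes so that
\begin{equation*}
M\equiv\sum_n k_n\bv{v}_n\inrt(\bv{v}_n\inrt)^T
=\diag(\lambda_1,\lambda_2,\lambda_3),\qquad
\lambda_1\ge\lambda_2\ge\lambda_3\ge0 .
\end{equation*}
Then $\lambda_2>0$ and $h=\lambda_1-\lambda_2$. The Lyapunov function
of \cite{Maho08,Jens11} is $f(R)=\tr M-\tr(RM)$. Let $X_{\bv{u}}$
denote differentiation along $s\mapsto\exp(s\bv{u}\crs)R$. Then
$X_{\bv{u}}f=\bv{u}^T\bv{g}$, and so
\begin{equation}\label{eqn:diss}
\dot f=-\bv{g}^TK\bv{g}.
\end{equation}
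In terms of a unit quaternion $q$ of $R$,
\begin{equation*}
f=f_1q_1^2+f_2q_2^2+f_3q_3^2,\qquad f_i=2(\tr M-\lambda_i).
\end{equation*}
The critical values are therefore $0<f_1\le f_2\le f_3$, with
$f_2-f_1=2h$. The equilibria of (\ref{eqn:err}) are the critical
points of $f$. All of them except $I$ are rotations by $\pi$, so they
form a null set.

When $h>0$, the only critical point at level $f_1$ is
$D_1=\diag(1,-1,-1)$. Near it, write the quaternion of $RD_1$ as
$(x_0,\bv{x}/2)$ with $x_0=(1-|\bv{x}|^2/4)^{1/2}$. Quaternion
kinematics give the exact relations
\begin{equation}\label{eqn:local}
\dot{\bv{x}}=\Phi\bv{w},\qquad
f=f_1+\tfrac12\bv{x}^TH\bv{x},\qquad
\bv{g}=\Phi^TH\bv{x},
\end{equation}
where
\begin{equation*}
\Phi=x_0I-\tfrac12\bv{x}\crs,\qquad
H=\diag(h_1,h_2,h_3)
=\diag(-\lambda_2-\lambda_3,\;\lambda_1-\lambda_3,\;h).
\end{equation*}
The form $\ip{a}{b}\equiv\bv{a}^TH\bv{b}$ has one negative direction
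and two positive ones. Its smallest positive eigenvalue is $h$.

Let $\kmin(t)$ and $\kmax(t)$ be the smallest and largest eigenvalues
of $K(t)$. The quantities that govern convergence are
\begin{equation}\label{eqn:gamma}
\tau(t)=\int_0^t\kmin(t')\,\dd t',\qquad
\gamma=\limsup_{t\to\infty}
\frac{\log\bigl(\kmax(t)/\kmin(t)\bigr)}{\tau(t)} .
\end{equation}
A change of time in (\ref{eqn:err}) multiplies $K$ by a positive
scalar and leaves $\tau$ and $\gamma$ unchanged. The gains allowed in
\cite{Jens11} have $\gamma=0$. The next two sections show that the
critical value is $\gamma=2h$.

\section{Convergence Below the Critical Rate}

The levels $f_2$ and $f_1$ require different arguments. The level
$f_2$ is handled for every gain by a density function, in the manner
of Rantzer \cite{Rant01}. At the level $f_1$, any two converging
solutions are shown to satisfy a cone condition, as in the classical
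stable manifold theorem. The usual comparison with the linearization
is not available, because the gain is increasingly ill conditioned. It
is replaced by an integral estimate, in which the leading nonlinear
term involves only the cross product of the two solutions.

\begin{lem}\label{lem:density}
For every gain, the initial errors for which $f\to f_2$ form a null
set.
\end{lem}

\begin{proof}
Since $f$ decreases strictly away from the equilibria, it suffices to
consider solutions that remain in $U=\{f>f_2\}$. Assume that $U$ is
not empty. On $U$ put $\phi=\sqrt{f-f_2}$, so that
\begin{equation*}
\phi^2=Q(q)\equiv(f_3-f_2)q_3^2-(f_2-f_1)q_1^2-f_2q_0^2 .
\end{equation*}
For a unit vector $\bv{u}$, the curve $\exp(s\bv{u}\crs)R$ has
quaternion $q\cos(s/2)+q'\sin(s/2)$ for some $q'$. Writing $Q(q,q')$
for the associated bilinear form, differentiation gives
\begin{equation*}
X_{\bv{u}}^2\phi=-\frac{\phi}{4}
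+\frac{Q(q)Q(q')-Q(q,q')^2}{4\phi^3}\le0 .
\end{equation*}
The numerator is nonpositive because $Q(q)>0$ and $Q$ is not positive
definite on any plane. At a fixed time, write
$K=\sum_i\bv{u}_i\bv{u}_i^T$. The vector field of (\ref{eqn:err}) is
$V=-\sum_i(X_{\bv{u}_i}f)X_{\bv{u}_i}$. Each $X_{\bv{u}}$ preserves
Haar measure, so
\begin{equation*}
\mathrm{div}(V/\phi)=-2\sum_iX_{\bv{u}_i}^2\phi\ge0 .
\end{equation*}
Let $\mu$ be the measure on $U$ with density $1/\phi$. By Liouville's
formula, the $\mu$-measure of a set of solutions that remain in $U$
does not decrease with time.

The measure $\mu$ is finite. By homogeneity it is enough to integrate
$Q^{-1/2}$ over $\{Q>0\}\cap[-1,1]^4$, and the integral over $q_3$ is
$O(1+|\log|q_0||)$. Now let $Z$ be the set of initial errors in $U$
for which $f\to f_2$. For any $t$ and any $\varepsilon>0$, the part of
$Z$ on which $f(R(t))<f_2+\varepsilon$ has measure at most
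$\mu\{f_2<f<f_2+\varepsilon\}$. Letting $t\to\infty$ and then
$\varepsilon\to0$ gives $\mu(Z)=0$.
\end{proof}

\begin{thm}[Stability below the critical rate]\label{thm:stab}
Consider the error dynamics (\ref{eqn:err}) with a gain for which
$\tau(t)\to\infty$. Suppose that either $h=0$ or $\gamma<2h$. Then
$R=I$ is almost globally asymptotically stable.
\end{thm}

\begin{proof}
Use $\tau$ as the time variable, so that $\kmin=1$. Stability of $I$
follows from (\ref{eqn:diss}). That equation also gives
$\int|\bv{g}|^2<\infty$, so by compactness the limit of $f$ is a
critical value. If the limit is zero, then $R\to I$. In particular,
$I$ attracts $\{f<f_1\}$. Only equilibria have limit $f_3$, and Lemma
\ref{lem:density} disposes of $f_2$. This completes the case $h=0$, in
which $f_1=f_2$. It remains to show, for $\gamma<2h$, that the
solutions with $f\to f_1$ start in a null set.

{\em Rate of approach.} Fix $\gamma<\gamma_1<\gamma_2<\gamma_3<2h$.
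For integers $j\ge0$ put
\begin{equation*}
\Lambda_j=e^{\gamma_1j},\qquad \epsilon_j=e^{-\gamma_2j/2},\qquad
\sigma_j=\epsilon_j\Lambda_j^{1/2}.
\end{equation*}
The sequence $\sigma_j$ decreases geometrically, and
$I\le K\le\Lambda_jI$ on $[j,j+1]$ for large $j$. Below,
$\|\cdot\|_2$ and $\|\cdot\|_\infty$ are norms on this interval. The
constants implied by $\lesssim$ and $O(\cdot)$ depend only on $M$ and
the $\gamma_i$.

Because $H^2\ge hH$ and $\Phi(\bv{0})=I$, the inequality
$|\bv{g}|^2\ge\gamma_3(f-f_1)$ holds near $D_1$. There is no other
critical point at this level, so it holds whenever $f-f_1$ is small.
Every solution with $f\to f_1$ therefore satisfies, for all large $j$,
\begin{equation}\label{eqn:tail}
\int_j^\infty\bv{g}^TK\bv{g}\,\dd\tau=f(R(j))-f_1\le\epsilon_j^2 .
\end{equation}
It follows that $\|\bv{g}\|_2\le\epsilon_j$ and
$\|\bv{w}\|_2\le\sigma_j$. The solution thus has finite length and
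converges to $D_1$.

{\em Two converging solutions.} Near $D_1$ use the coordinate
$\bv{y}=H^{-1}\bv{g}=\bv{x}+O(|\bv{x}|^2)$, restricted to a small
fixed ball. Differentiating $\bv{g}$ in (\ref{eqn:local}) gives
\begin{equation*}
\dot{\bv{g}}=H\bv{w}+\tfrac12\bigl[H(\bv{w}\times\bv{x})
+\bv{w}\times H\bv{x}+\bv{x}\times H\bv{w}\bigr]+O(|\bv{x}|^2)\bv{w}.
\end{equation*}
By identity (\ref{eqn:crossid}) of the Appendix, this is
\begin{equation}\label{eqn:y}
H\dot{\bv{y}}=H\bv{w}+\bv{y}\times B\bv{w}+E(\bv{y})\bv{w},
\qquad \bv{w}=-KH\bv{y},
\end{equation}
where $B=H-\frac12(\tr H)I$ and the matrix $E$ is smooth and
$O(|\bv{y}|^2)$.

Let $W_n$ be the set of solutions that converge to $D_1$, remain in
the coordinate ball for $\tau\ge n$, and satisfy (\ref{eqn:tail}) for
$j\ge n$. Every solution with $f\to f_1$ belongs to $W_n$ for all
large $n$. Take $n$ large and let $\bv{y},\bv{y}'\in W_n$, with
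velocities $\bv{w},\bv{w}'$. Define
\begin{gather*}
\bv{\delta}=\bv{y}-\bv{y}',\qquad
\bv{u}=\bv{w}-\bv{w}'=-KH\bv{\delta},\qquad
m=|\bv{y}|+|\bv{y}'|,\\
d^2=\int_n^\infty(H\bv{\delta})^TKH\bv{\delta}\,\dd\tau<\infty .
\end{gather*}
Subtracting the two copies of (\ref{eqn:y}) gives
\begin{equation}\label{eqn:delta}
H\dot{\bv{\delta}}=H\bv{u}+\bv{y}\times B\bv{u}
+\bv{\delta}\times B\bv{w}'+E(\bv{y})\bv{u}
+\bigl(E(\bv{y})-E(\bv{y}')\bigr)\bv{w}' .
\end{equation}
With $\psi=m^2|\bv{u}|+m|\bv{\delta}|(|\bv{w}|+|\bv{w}'|)$, equations
(\ref{eqn:y}) and (\ref{eqn:delta}) imply
\begin{subequations}\label{eqn:gram}
\begin{align}
\tfrac12\tfrac{\dd}{\dd\tau}\ip{y}{y}
&=-(H\bv{y})^TKH\bv{y}+O(m^3|\bv{w}|),\\
\tfrac{\dd}{\dd\tau}\ip{y}{\delta}
&=-2(H\bv{y})^TKH\bv{\delta}+(\bv{\delta}\times\bv{y})^TB\bv{u}
+O(m\psi),\label{eqn:gramb}\\
\tfrac12\tfrac{\dd}{\dd\tau}\ip{\delta}{\delta}
&=-(H\bv{\delta})^TKH\bv{\delta}+(\bv{\delta}\times\bv{y})^TB\bv{u}
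+O(|\bv{\delta}|\psi).\label{eqn:gramc}
\end{align}
\end{subequations}

On $[j,j+1]$ with $j\ge n$, the bounds on $K$ give
\begin{gather*}
\|m\|_2\lesssim\epsilon_j,\qquad
\|\dot{\bv{y}}\|_2+\|\dot{\bv{y}}'\|_2\lesssim\sigma_j,\qquad
\|\bv{u}\|_2\le\min\bigl(d\Lambda_j^{1/2},\,2\sigma_j\bigr),\\
\|\bv{\delta}\|_2\lesssim d,\qquad
\|\dot{\bv{\delta}}\|_2\lesssim
d\Lambda_j^{1/2}+\sigma_j\|\bv{\delta}\|_\infty .
\end{gather*}
Any $C^1$ function on a unit interval satisfies
$\|\bv{a}\|_\infty^2\le\|\bv{a}\|_2^2
+2\|\bv{a}\|_2\|\dot{\bv{a}}\|_2$. Since $\sigma_j\le1$, this yields
\begin{equation*}
\|m\|_\infty\lesssim\epsilon_j\Lambda_j^{1/4},\qquad
\|\bv{\delta}\|_\infty\lesssim d\Lambda_j^{1/4},\qquad
\|\psi\|_2\lesssim\sigma_j^2d .
\end{equation*}
The integrals over $[j,j+1]$ of the three remainders in
(\ref{eqn:gram}) are therefore $O(\sigma_j^2\epsilon_j^2)$,
$O(\sigma_j^2\epsilon_jd)$, and $O(\sigma_j^2d^2)$, respectively.

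{\em The cross product.} Define
\begin{equation*}
\Gamma=\sup_{j\ge n}\;\epsilon_j^{-1}
\|\bv{\delta}\times\bv{y}\|_{L^2[j,j+1]},\qquad
d_1=d+\sigma_n\Gamma .
\end{equation*}
The supremum is finite because $\bv{\delta}$ is bounded. Integrate
(\ref{eqn:gram}) from a point of $[j,j+1]$ to infinity, where $\bv{y}$
and $\bv{\delta}$ tend to zero. In (\ref{eqn:gramb}) use the
Cauchy--Schwarz inequality and the second bound on $\bv{u}$. In
(\ref{eqn:gramc}) use the first bound on $\bv{u}$. Summing the
geometric series shows that, pointwise on $[j,j+1]$,
\begin{equation*}
|\ip{y}{y}|\lesssim\epsilon_j^2,\qquad
|\ip{y}{\delta}|\lesssim\epsilon_jd_1,\qquad
|\ip{\delta}{\delta}|\lesssim d_1^2 .
\end{equation*}
Inequality (\ref{eqn:lorentz}) of the Appendix converts these bounds
into
$|\bv{\delta}\times\bv{y}|\lesssim\epsilon_j|\bv{\delta}|+d_1|\bv{y}|$.
Taking $L^2$ norms gives $\Gamma\lesssim d+\sigma_n\Gamma$, and hence
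$\Gamma\lesssim d$ for large $n$. Integration of (\ref{eqn:gramc})
over $[n,\infty)$ now gives
\begin{equation*}
\tfrac12\ip{\delta}{\delta}\big|_{\tau=n}
=d^2+O(\sigma_n\Gamma d+\sigma_n^2d^2)
=\bigl(1+O(\sigma_n)\bigr)d^2\ge0
\end{equation*}
for all $n$ beyond a value that does not depend on the two solutions.

At time $n$, any two members of $W_n$ thus satisfy
$|h_1|\delta_1^2\le h_2\delta_2^2+h_3\delta_3^2$. Their positions lie
on a Lipschitz graph over the $(y_2,y_3)$ plane, which is a null set.
The flow up to time $n$ is a diffeomorphism, so their initial errors
also form a null set. A countable union over $n$ completes the proof.
\end{proof}

Theorem \ref{thm:stab} needs no bound on $\bv{\omega}$ or on the
derivative of the gain, and the eigenvalues of $M$ need not be
distinct. If $K$ is bounded and $\kmin\ge c/t$ for large $t$, then
$\tau\ge c\log t-O(1)$ and $\log(\kmax/\kmin)\le\log t+O(1)$, so that
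$\gamma\le1/c$. For $h>0$, the theorem therefore covers every bounded
gain with $\liminf t\,\kmin>1/(2h)$.

As an example, consider the invariant Kalman gain defined by
$\dot K=\Sigma(t)-KA_0K$, where $A_0=(\tr M)I-M$ and $K(0)>0$. Let the
prescribed process covariance $\Sigma(t)\ge0$ be bounded and
continuous, but possibly singular. Then $K$ is bounded, because
$\tr(KA_0K)\ge\lambda_2(\tr K)^2/3$. Also
$\frac{\dd}{\dd t}K^{-1}\le A_0$, so
$\liminf t\,\kmin\ge1/(\lambda_1+\lambda_2)$. Almost global asymptotic
stability follows for every such $\Sigma$ when $\lambda_1>3\lambda_2$
or $\lambda_1=\lambda_2$.

\section{Capture at the Critical Rate}

Assume from now on that $h>0$. Along the linearized dynamics
$\dot{\bv{x}}=-KH\bv{x}$, the quantity $\bv{x}^TH\bv{x}$ cannot
increase. The linearized solutions that tend to zero therefore form a
proper subspace, and a counterexample has to use the nonlinear terms.
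These terms shrink as the error approaches $D_1$, but one of them can
be restored to full strength by stretching the coordinates. At the
level $f-f_1\approx r^2$, this takes a gain with condition number of
order $r^{-2}$. The slowest descent toward $D_1$ is
$r\approx e^{-h\tau}$, which accounts for the value $\gamma=2h$.

\subsection*{Stretched charts}

The null vectors
$2^{-1/2}(\pm|h_1|^{-1/2},h_2^{-1/2},0)^T$ of $H$ are taken as the
first and third columns of a matrix $T$. Its second column is
$\pm(0,0,h^{-1/2})^T$, with the sign chosen so that $\det T<0$. Then
\begin{equation*}
T^THT=J\equiv\begin{bmatrix}0&0&1\\0&1&0\\1&0&0\end{bmatrix}.
\end{equation*}
Put $S_\nu=\diag(\nu,1,1/\nu)$, so that $S_\nu JS_\nu=J$. The
{\em chart} $(r,\nu)$ is the substitution
\begin{equation*}
\bv{x}=rL\bv{z},\qquad K=L\bar KL^T,\qquad L=TS_\nu .
\end{equation*}
In every chart $f-f_1=r^2F(\bv{z})$, where $F=z_1z_3+z_2^2/2$. The
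construction uses an auxiliary time $s$, and a prime now denotes
$\dd/\dd s$. Equation (\ref{eqn:local}) becomes
\begin{equation}\label{eqn:chart}
\bv{z}'=-\Psi\bar K\Psi^TJ\bv{z},\qquad
\Psi=L^{-1}\Phi L=x_0I+rS_\nu^{-1}NS_\nu^{-1}\bv{z}\crs,
\end{equation}
where $N=\frac12|\det T|\,(T^TT)^{-1}$, by identity
(\ref{eqn:crossL}).

Only charts with $r$ small and
$1\le\nu\le\nu_*(r)\equiv(N_{33}r)^{-1/2}$ are used. In them the
$(3,3)$ entry of $rS_\nu^{-1}NS_\nu^{-1}$ is $k=(\nu/\nu_*)^2\le1$.
The other entries are $O(\sqrt r)$, and so is $\bv{x}$ for bounded
$\bv{z}$. Hence
\begin{equation}\label{eqn:model}
\Psi=\Psi_k+O(\sqrt r),\qquad
\Psi_k(\bv{z})=\begin{bmatrix}1&0&0\\0&1&0\\-kz_2&kz_1&1\end{bmatrix},
\end{equation}
uniformly in $\nu$, on bounded sets of $\bv{z}$, and together with the
derivatives in $\bv{z}$. The columns of $\Psi_1$ are the invariant
vector fields of the Heisenberg group. Passing to such a limit is the
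standard device of nilpotent approximation \cite{Herm91}.

\subsection*{Maneuvers}

Call a path {\em descending} if $F>0$ and $F'<0$ along it. The set
$\{F>0\}$ is the product of a half-line and the connected hyperboloid
$F=1$. Consequently, any two descending arcs can be joined into a
smooth descending path, provided that the first ends at a higher level
than the second begins.

Fix the base point $\bv{z}_*=(1,0,1/3)^T$. A {\em maneuver of type}
$(\ell,\beta)$ consists of a smooth descending path $\bv{\zeta}(s)$
from $\bv{z}_*$ to $e^{-\ell}S_\beta\bv{z}_*$ and a smooth
positive-definite matrix $G(s)$ on the same compact interval. It is
required that $\bv{\zeta}'=-\bv{\zeta}$ near both ends, that $G=I$
near the start, and that $G=S_\beta^2$ near the finish. The maneuver
is executed by applying the gain
\begin{equation}\label{eqn:exec}
\bar K(s)=\mathcal U\bigl(G,\;-\Psi(\bv{\zeta})^{-1}\bv{\zeta}',\;
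\Psi(\bv{\zeta})^TJ\bv{\zeta}\bigr),
\end{equation}
where $\mathcal U$ is the update (\ref{eqn:dfp}) of the Appendix. The
scalar product of the last two arguments is $-F'>0$. Thus $\bar K$ is
positive definite, and $\bv{\zeta}$ solves (\ref{eqn:chart}) exactly.
The gain is a function of $s$ alone, and the same gain acts on all
neighboring solutions.

A maneuver executed in the chart $(r,\nu)$ ends at the base point of
the chart $(e^{-\ell}r,\beta\nu)$. Its {\em transition map} is the
flow of (\ref{eqn:chart}) followed by the change of chart
$e^{\ell}S_\beta^{-1}$. This map fixes $\bv{z}_*$. By
(\ref{eqn:dfpcov}), the unscaled gain is
$K=\mathcal U(LGL^T,-\Phi^{-1}\bv{x}',\bv{g})$, evaluated along the
path. The end conditions therefore make $K$ smooth when maneuvers are
executed in succession.

The next lemma is the source of the attraction. It gives an
arbitrarily strong contraction of all three directions in return for a
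fixed drop in $\log F$.

\begin{lem}\label{lem:squeeze}
Take $\Psi=\Psi_1$ in (\ref{eqn:chart}) and (\ref{eqn:exec}). For
every $\varepsilon>0$ there is a maneuver of type $(1,e^{1/2})$ whose
transition map has derivative of norm less than $\varepsilon$ at
$\bv{z}_*$.
\end{lem}

\begin{proof}
First consider the singular matrix $\bar K=\bv{u}\bv{u}^T$. The
dynamics are
\begin{equation*}
\bv{z}'=-(\bv{a}^TJ\bv{z})\,\bv{a},\qquad
\bv{a}=\Psi_1(\bv{z})\bv{u}=(u_1,\;u_2,\;u_3-u_1z_2+u_2z_1)^T .
\end{equation*}
The vector $\bv{a}$ is constant along its own integral lines. Wherever
$\bv{a}^TJ\bv{a}>0$, the flow is therefore
\begin{equation*}
\bv{z}\mapsto\bv{z}-\bigl(1-e^{-s\,\bv{a}^TJ\bv{a}}\bigr)
\frac{\bv{a}^TJ\bv{z}}{\bv{a}^TJ\bv{a}}\,\bv{a}.
\end{equation*}
As $s\to\infty$ it converges, locally in $C^1$, to the map
$\pi_{\bv{u}}$ that minimizes $F$ along each line. The derivative of
$\pi_{\bv{u}}$ annihilates $\bv{a}$, and its image lies in the surface
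$\bv{a}(\bv{z})^TJ\bv{z}=0$.

Starting from $\bv{z}_*$, apply the following three maps in order.
\begin{equation*}
\begin{array}{cccccc}
\hline
\bv{u}^T&\bv{z}^T&\bv{a}^T&\bv{a}^TJ\bv{a}&\bv{a}^TJ\bv{z}
&F(\pi_{\bv{u}}(\bv{z}))\\
\hline
(9,10,-13)&(1,0,1/3)&(9,10,-3)&46&0&1/3\\
(1,2,-3)&(1,0,1/3)&(1,2,-1)&2&-2/3&2/9\\
(1,-7,13)&(4/3,2/3,0)&(1,-7,3)&55&-2/3&12/55\\
\hline
\end{array}
\end{equation*}
The first map takes values in the surface
$9z_3+10z_2+z_1(10z_1-9z_2-13)=0$, whose normal at $\bv{z}_*$ is
$(7,1,9)$. The range of its derivative thus lies in the span of
$(1,2,-1)$ and $(3,-3,-2)$. The derivative of the second map
annihilates $(1,2,-1)$. Along $(3,-3,-2)$, the derivatives of
$\bv{a}$, $\bv{a}^TJ\bv{a}$, and $\bv{a}^TJ\bv{z}$ for the second map
are $(0,0,9)$, $18$, and $-2$. The step
$-\bv{a}^TJ\bv{z}/\bv{a}^TJ\bv{a}$ therefore has value $1/3$ and
derivative $-2$, and this direction is sent to
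\begin{equation*}
(3,-3,-2)-2\,(1,2,-1)+\tfrac13(0,0,9)=(1,-7,3).
\end{equation*}
The derivative of the third map annihilates this vector. Hence the
composition has zero derivative at $\bv{z}_*$. It sends $\bv{z}_*$ to
a point $\bv{z}_\dagger$ with $F(\bv{z}_\dagger)=12/55$.

Now apply the three matrices for long finite times, and then add a
sufficiently small positive multiple of $I$ to each. The solution from
$\bv{z}_*$ becomes a piecewise smooth descending path. It ends
arbitrarily close to $\bv{z}_\dagger$, and the derivative of the flow
is arbitrarily small. Along this path take $G=\bar K$, which
(\ref{eqn:exec}) leaves unchanged. Since
$12/55>e^{-2}F(\bv{z}_*)$, the path can be continued, with $G=I$, to
$e^{-1}S_{\sqrt e}\bv{z}_*$. One fixed descending path from
$\bv{z}_\dagger$, slightly deformed in $C^1$, serves for all nearby
starting points. The continuation and the change of chart thus
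multiply the norm of the derivative by at most a fixed constant.

Finally, attach a short arc with $\bv{\zeta}'=-\bv{\zeta}$ and the
required $G$ at each end, deforming the path slightly in $C^1$ to keep
its endpoints. Remove the corners of $\bv{\zeta}$ and the jumps of $G$
by local mollification. The path remains descending, because the
descending velocities at a point form an open half-space. These
changes keep (\ref{eqn:exec}) bounded and alter it arbitrarily little
in $L^1$. By Gronwall's inequality, they alter the derivative of the
flow arbitrarily little.
\end{proof}

\begin{thm}[Capture at the critical rate]\label{thm:capture}
Suppose that $h>0$. There is a smooth gain $K(t)$ with
\begin{equation*}
0<K(t)\le I,\qquad \dot K(t)\to0,\qquad
t\,\kmin(t)\to\frac{1}{2h},\qquad \gamma=2h,
\end{equation*}
for which the solutions of (\ref{eqn:err}) from a nonempty open set of
initial errors converge to the half-turn $D_1$.
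\end{thm}

\begin{proof}
Write $\rho=\log(1/r)$ for the current chart, so that
$\log\nu_*=\rho/2+O(1)$. A maneuver of type $(\ell,\beta)$ increases
$\rho$ by $\ell$ when it is completed.

{\em Three maneuvers.} Fix $0<\eta\le1/10$. A {\em transit} has type
$(\eta,\beta)$ with $e^{-1}\le\beta\le e$. It is given by
\begin{equation*}
\bv{\zeta}=e^{-s}S_{\beta^{\chi(s)}}\bv{z}_*,\qquad
G=S_{\beta^{\chi(s)}}^2,\qquad 0\le s\le\eta,
\end{equation*}
where $\chi$ is a fixed smooth function equal to $0$ near the start
and $1$ near the finish.

A {\em wait} has type $(\ell,1)$ with $\ell=1/\eta$, and it is
executed only when $\nu=1$. Its path contains the arc
$(0,\frac12e^{-hs},0)^T$, $0\le s\le(\ell-1)/h$, on which
$G=(T^TT)^{-1}$. This arc can be joined to both endpoints, because
$1/3>1/8$ and $e^2/8>1/3$. On the arc, $\bv{x}$ lies along the third
axis, $\bv{x}'=-h\bv{x}$, and $LGL^T=I$. Hence
$K=\diag(1,1,x_0^{-2})\ge I$ there. A wait therefore increases $h\tau$
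by at least $(1-\eta)\ell$.

By (\ref{eqn:model}) and continuous dependence, there is a constant
$A=A(\eta)\ge1$ such that, for all small $r$, the transition maps of
these maneuvers are $A$-Lipschitz on a fixed ball about $\bv{z}_*$.

A {\em squeeze} is the maneuver of Lemma \ref{lem:squeeze} with
$\varepsilon=\frac14A^{-4/\eta}$. It is executed only when
$\nu=\nu_*(r)$, and it preserves this relation. By (\ref{eqn:model})
again, its transition map is $\frac12A^{-4/\eta}$-Lipschitz on a fixed
ball about $\bv{z}_*$ for all small $r$.

Let $\alpha(\eta)$ be a radius for which all of these bounds hold, and
for which solutions starting in the ball stay within unit distance of
$\bv{\zeta}$ during a maneuver. For all three maneuvers,
$|\bv{\zeta}|$, $\|\bar K\|$, $\|\bar K^{-1}\|$, and $\|\bar K'\|$ are
bounded by a constant $c(\eta)$ that is independent of the chart.

{\em One cycle.} Start in a chart with $\nu=\nu_*$ and $\rho=\rho_0$,
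where $\rho_0$ is large in terms of $\eta$. In particular, require
that $c(\eta)\le e^{\eta\rho_0}$. A cycle has four stages.
\begin{enumerate}
\item Execute $\lceil\eta\rho_0\rceil$ squeezes.
\item Execute transits with $\beta=e^{-1}$ until $\nu=1$, adjusting
the last $\beta$. At most $\rho_0$ are needed.
\item Execute waits until $\rho\ge2\rho_0$. At most $\rho_0$ are
needed.
\item Execute transits with $\beta=e$ until $\nu=\nu_*$, adjusting the
last $\beta$. Each full transit reduces $\log(\nu_*/\nu)$ by
$1-\eta/2$, so at most $2\rho_0$ are needed.
\end{enumerate}
The cycle ends with $2\rho_0\le\rho\le3\rho_0$. Its first stage
multiplies distances from $\bv{z}_*$ by at most
$\frac12A^{-4\rho_0}$, and the remaining stages multiply them by at
most $A^{4\rho_0}$. A ball of radius at most $\alpha(\eta)$ thus stays
within its original radius at every change of chart, and it ends
within half that radius.

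The squeezes and transits together increase $\rho$ by at most
$5\eta\rho_0$. The waits increase $\rho-h\tau$ by at most
$2\eta\rho_0$. At every moment of the cycle, therefore, $\rho-h\tau$
exceeds its starting value by at most $7\eta\rho_0$.

{\em The complete schedule.} Execute cycles indefinitely, beginning
with $\eta=1/10$, a sufficiently large $\rho_0$, and the ball of
radius $\alpha(1/10)$. Between cycles, halve $\eta$ whenever $\rho$ is
large enough, and the current radius small enough, for the halved
value. Each cycle at least doubles $\rho$ and halves the radius, so
this happens infinitely often. Thus $\eta\to0$ and
$c(\eta)=e^{o(\rho)}$. Every solution from the initial ball satisfies
$|\bv{x}|\le e^{o(\rho)}\sqrt r\to0$, and so converges to $D_1$.

Let $\rho_j$ and $\eta_j$ be the values at the start of cycle $j$.
Since $\rho_{j+1}\ge2\rho_j$ and $\eta_j\to0$, the sum
$\sum_{i\le j}\eta_i\rho_i$ is $o(\rho_j)$. It follows that
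\begin{equation}\label{eqn:clock}
\tau\to\infty,\qquad \rho\le(h+o(1))\,\tau .
\end{equation}
Moreover, $\|L\|$ and $\|L^{-1}\|$ are $O(e^{\rho/2})$, which gives
\begin{equation}\label{eqn:size}
\max(\kmax,\,1/\kmin)\le e^{(1+o(1))\rho},\qquad
-e^{o(\rho)}K\le K'\le e^{o(\rho)}K .
\end{equation}
Equations (\ref{eqn:clock}) and (\ref{eqn:size}) show that
$\gamma\le2h$. Theorem \ref{thm:stab} then forces $\gamma=2h$.

{\em Choice of time.} By (\ref{eqn:size}), $\log\kmin$ is locally
Lipschitz in $s$ with constant $e^{o(\rho)}$. Smoothing it gives a
smooth function $\kappa(s)>0$ with $\kappa/\kmin\to1$ and
$|\kappa'|\le e^{o(\rho)}\kappa$. Put $\theta=\int_0^s\kappa$, so that
$\theta/\tau\to1$. In the time $\theta$ the gain is $K_1=K/\kappa$.
Its smallest eigenvalue tends to $1$, and
\begin{equation*}
\|K_1\|\le e^{(2h+o(1))\theta},\qquad
\|\dd K_1/\dd\theta\|\le e^{o(\rho)}\,\kmax/\kappa^2
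\le e^{(3h+o(1))\theta}.
\end{equation*}
The positive part of $\log\|K_1\|-2h\theta$ is continuous and
$o(\theta)$, so it has a smooth concave majorant whose slope tends to
zero. Adding $2h\theta$ gives a smooth function
$\varphi\ge\log\|K_1\|$ with $\dd\varphi/\dd\theta\to2h$. Define the
physical time by $t=\int_0^\theta e^{\varphi}$. The gain becomes
$K(t)=e^{-\varphi}K_1\le I$. By l'H\^opital's rule
$te^{-\varphi}\to1/(2h)$, and hence $t\,\kmin(t)\to1/(2h)$. Finally,
\begin{equation*}
\|\dot K\|\le e^{-2\varphi}\bigl(\|\dd K_1/\dd\theta\|
+|\dd\varphi/\dd\theta|\,\|K_1\|\bigr)
\le e^{(-h+o(1))\theta}\to0 . \qedhere
\end{equation*}
\end{proof}

For any motion with bounded $\bv{\omega}$, including rest, the gain
$K_P=C^TKC$ meets every hypothesis placed on $K_P$ in Theorem 1 of
\cite{Jens11} except the constant lower bound. With
$K_P=\hat C^TK\hat C$, a single schedule fails for every motion. In
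both cases $D_1$ is unstable, since it is a limit of points with
$f<f_1$ and all of these converge to $I$. Instability of the undesired
equilibria therefore does not by itself imply almost global
convergence.

For $h>0$, the two theorems give exact limits on both of the gain
bounds in \cite{Jens11}. Among bounded gains, the condition
$\liminf t\,\kmin\ge c$ guarantees almost global asymptotic stability
if and only if $c>1/(2h)$. This remains true if $\dot K$ is also
required to be bounded. Among gains with $K\ge I$, the condition
$\limsup t^{-1}\log\kmax\le\gamma_0$ guarantees it if and only if
$\gamma_0<2h$. For the latter statement, sufficiency follows from
$\tau\ge t$, and necessity follows by using $\tau$ as the time in
Theorem \ref{thm:capture}.

\section{Conclusions}

For the bias-free generalized attitude filter with a prescribed gain,
the constant bounds on the gain can be relaxed considerably, but not
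as far as in the scalar case. When the two largest eigenvalues of the
measurement matrix differ by $h>0$, the condition number of the gain
may grow like $e^{\gamma\tau}$ for any $\gamma<2h$, provided that the
accumulated minimum gain $\tau$ diverges. At the rate $2h$, an
unstable half-turn can attract an open set of initial estimates. For
bounded gains, the same threshold corresponds to a smallest eigenvalue
asymptotic to $1/(2ht)$. No lower bound on the size of the captured
set is claimed, and the capturing gain is not claimed to solve a
Riccati equation. The results do not address gyro bias estimation, or
gains that depend on the estimate other than through the rotation
$\hat C^TK\hat C$.

\section*{Appendix}

Table \ref{tbl:notation} lists the symbols that are used across
sections.

\begin{table}[ht]
\caption{Notation}\label{tbl:notation}
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
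\hline
$C$, $\hat C$, $R$ & True attitude, estimate, and inertial error\\
$\bv{a}\inrt$ & Vector expressed in inertial coordinates\\
$\bv{a}\crs$ & Matrix with $\bv{a}\crs\bv{b}=\bv{a}\times\bv{b}$\\
$f$, $\bv{g}$ & Lyapunov function and its gradient\\
$h$ & Gap $\lambda_1-\lambda_2$ in the spectrum of $M$\\
$D_1$, $H$ & Lowest saddle of $f$ and its Hessian\\
$\ip{a}{b}$ & Indefinite form $\bv{a}^TH\bv{b}$\\
$\kmin$, $\kmax$ & Extreme eigenvalues of the gain\\
$\tau$, $\gamma$ & Accumulated minimum gain and growth rate,
see (\ref{eqn:gamma})\\
\hline
\end{tabular}
\end{table}

For symmetric $H$ and invertible $L$, the cross product satisfies
\begin{subequations}
\begin{align}
H(\bv{a}\times\bv{b})+H\bv{a}\times\bv{b}+\bv{a}\times H\bv{b}
&=(\tr H)\,\bv{a}\times\bv{b},\label{eqn:crossid}\\
(L\bv{a})\crs L&=(\det L)\,L^{-T}\bv{a}\crs .\label{eqn:crossL}
\end{align}
\end{subequations}

If $H=\diag(h_1,h_2,h_3)$ with $h_1<0$ and $h_2,h_3>0$, then
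\begin{equation}\label{eqn:lorentz}
|\bv{a}\times\bv{b}|^2\lesssim|\ip{a}{a}|\,|\bv{b}|^2
+|\ip{a}{b}|\,|\bv{a}|\,|\bv{b}|+|\ip{b}{b}|\,|\bv{a}|^2,
\end{equation}
with a constant that depends only on $H$. To prove this, put
$m_{ij}=a_ib_j-a_jb_i$ and
$\bv{c}=a_1\bv{b}-b_1\bv{a}=(0,m_{12},m_{13})^T$. The identity
\begin{equation*}
h_2m_{12}^2+h_3m_{13}^2=\ip{c}{c}
=a_1^2\ip{b}{b}-2a_1b_1\ip{a}{b}+b_1^2\ip{a}{a}
\end{equation*}
bounds two components of $\bv{a}\times\bv{b}$. The Cauchy--Binet
formula bounds the third:
\begin{equation*}
h_2h_3m_{23}^2=\ip{a}{a}\ip{b}{b}-\ip{a}{b}^2+|h_1|\ip{c}{c}
\le\|H\|\,|\ip{a}{a}|\,|\bv{b}|^2+|h_1|\ip{c}{c}.
\end{equation*}

For symmetric $G>0$ and $\bv{p}^T\bv{c}>0$, the
Davidon--Fletcher--Powell update \cite{Flet63} is
\begin{equation}\label{eqn:dfp}
\mathcal U(G,\bv{p},\bv{c})=G-\frac{G\bv{c}\bv{c}^TG}{\bv{c}^TG\bv{c}}
+\frac{\bv{p}\bv{p}^T}{\bv{p}^T\bv{c}} .
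\end{equation}
Its first two terms form a positive semi-definite matrix whose kernel
is spanned by $\bv{c}$, so $\mathcal U$ is positive definite. It
satisfies $\mathcal U\bv{c}=\bv{p}$, and it equals $G$ when
$G\bv{c}=\bv{p}$. For $r>0$ and invertible $L$, substitution shows
that
\begin{equation}\label{eqn:dfpcov}
L\,\mathcal U(G,\bv{p},\bv{c})\,L^T
=\mathcal U\bigl(LGL^T,\;rL\bv{p},\;rL^{-T}\bv{c}\bigr).
\end{equation}

\end{document}
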